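# The cost of constructing equilibria in time-inconsistent stochastic control problems with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants in the exponent, the worst-case cost of computing equilibria of high-dimensional time-inconsistent control problems. The noise is additive with unit covariance, a scalar action controls the drift, and the coefficients satisfy boundedness and smoothness conditions. The objective may depend on the initial time, the initial state and mean-field terms, and no convexity is assumed. In an $\varepsilon$-equilibrium, no deviation gains at a rate above $\varepsilon$, at almost every time and state. We give a recursive Monte Carlo algorithm that samples an action of an open-loop $\varepsilon$-equilibrium with $e^{C/\varepsilon}$ expected evaluations of the coefficients, and of a closed-loop one with $e^{C/\varepsilon^2}$, in every dimension. These orders are optimal among all randomized algorithms once the dimension is of order $1/\varepsilon$ and $1/\varepsilon^2$ respectively. For explicitly given coefficients, with the dimension and $1/\varepsilon$ part of the input, both problems are PSPACE-hard.

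## 1 Introduction

Dynamic programming both characterizes optimal controls and makes them computable. For a Brownian motion with controlled drift it leads to a semilinear Hamilton–Jacobi–Bellman (HJB) equation. Under suitable Lipschitz conditions, Monte Carlo methods solve such equations at a cost polynomial in the dimension and the inverse accuracy, see Hutzenthaler et al. (2022).

The principle fails for non-exponential discounting, state-dependent preferences and criteria of mean-variance type. Following Ekeland and Lazrak (2006), one then looks for an equilibrium among the successive selves of the controller. Two notions are in use. In a closed-loop equilibrium, later selves apply their feedback to the state produced by a deviation, see Yong (2012) and Björk et al. (2017). In an open-loop equilibrium they keep their control process, see Hu et al. (2012) and Djehiche and Huang (2016).

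Nguwi and Privault (2022) took up the problem of constructing equilibria for general nonlinear mean-field costs. Their scheme, for a scalar state, combines $n$-person games with Markov chain approximations. It has no error bound, and they observe that the optimization solved by each player may involve exponentially many variables.

Closed-loop existence results have since been obtained by Wang et al. (2026) and Lü et al. (2026). Discretization rates are known on a short horizon (Hamaguchi, 2021), near a given smooth equilibrium with a strongly concave Hamiltonian (Desmettre, 2026), and on a finite state space (Dong et al., 2026). These results do not say how much computation an equilibrium requires, or whether an exponential cost can be avoided.

We answer these questions for the state equation
$$
dX_s=b(s,X_s,\nu_s)\,ds+dW_s,\qquad X_t=\xi\in\mathbb R^d, \tag{1.1}
$$
with a scalar relaxed control $\nu$, and the cost functional
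$$
J(t,\xi,\nu)=\mathbb E\Big[g\big(t,\xi,X_T,\mathbb E\Phi(X_T)\big)+\int_t^T h\big(t,\xi,s,X_s,\mathbb E\Phi(X_s),\nu_s\big)\,ds\Big], \tag{1.2}
$$
under Assumption 1 below. Let $Q^o(d,\varepsilon)$ and $Q^c(d,\varepsilon)$ be the numbers of coefficient evaluations needed, in the worst case, to sample one action of an open-loop and of a closed-loop $\varepsilon$-equilibrium. Theorem 1.3 shows that, as $\varepsilon\to0$,
$$
\log\sup_d Q^o(d,\varepsilon)\asymp\frac1\varepsilon,\qquad \log\sup_d Q^c(d,\varepsilon)\asymp\frac1{\varepsilon^2}.
$$
For time-consistent problems in the same class, the closed-loop cost is polynomial in $1/\varepsilon$, see Proposition 2.4. Thus time inconsistency leaves the cost bounded in the dimension, but makes it exponential in a power of the inverse accuracy. Mean-field terms alone have this effect, with smaller powers in the lower bounds, see Corollary 3.4. The difficulty persists for explicitly given coefficients, where it becomes PSPACE-hardness, see Theorem 3.5.

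The algorithm uses no fixed point theorem. A self ignores the selves less than $1/n$ ahead, which changes its adjoint variable by $O(1/n)$ in the open-loop case and by $O(n^{-1/2})$ in the closed-loop case. It samples the later selves recursively, making only $O(j^2)$ calls for the part of the future that starts $j/n$ ahead. This allocation gives a recursion tree of size $e^{O(n)}$, where uniform sampling would give $n^{O(n)}$. For the lower bounds, we hide a reward in one of $2^n$ remote balls, and show that it propagates backward through the selves until it determines the initial action.

Several ingredients have precedents. Recursive sampling at a cost independent of the state space, and lower bounds from a hidden reward, go back to Kearns et al. (2002) for time-consistent problems in discrete time. See arXiv:2612.24076 for recent bounds in that setting. Our linear estimator is a randomized Duhamel expansion in the manner of Bally and Kohatsu-Higa (2015) and Henry-Labordère et al. (2019). The backward propagation is related to the contagion arguments of Rubinstein (1989) and Frankel and Pauzner (2000). Papadimitriou and Tsitsiklis (1987) used quantified formulas to prove hardness for partially observed decision processes, and Gan et al. (2023) proved EXPTIME-hardness of exact equilibria in finite decision processes with time-varying discounting.

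After the preliminaries, Section 2 presents the algorithm and the comparison with time-consistent problems. Section 3 contains the lower bounds. Three auxiliary results are proved in the appendix.

### Preliminaries

We take $T=1$ and $U=[0,1]$, and $W$ is a standard $d$-dimensional Brownian motion. A function of $v\in U$ is evaluated at a probability measure on $U$ by integration. The coefficients are written $b(s,x,v)$, $h(t,\xi,s,x,y,v)$, $g(t,\xi,x,y)$ and $\Phi(x)$, where $y,\Phi(x)\in\mathbb R^k$. Vectors carry the Euclidean norm, and matrices and derivatives the operator norm.

Fix $K\ge1$ and $k\ge2$. Constants denoted by $C$ depend only on $K$ and $k$, and never on $d$.

**Assumption 1.** The following functions exist, are jointly continuous, and are bounded by $K$:

1. $b$, $\partial_xb$ and $\partial_vb$;
2. $h$, $\partial_xh$, $\partial_yh$, $\partial_vh$, $\partial_y\partial_xh$ and $\partial_y^2h$;
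3. $g$, $\Phi$ and their derivatives in $(x,y)$ up to order three.

A relaxed control on $[t,T]$ is a $\mathcal P(U)$-valued process, progressively measurable for the filtration of $(W_s-W_t)_{s\ge t}$. A *feedback* is a Borel map $\mu:[0,T)\times\mathbb R^d\to\mathcal P(U)$. Equations with bounded Borel drift and additive unit noise have unique strong solutions (Veretennikov, 1981). Hence $\nu_s=\mu(s,X_s)$ defines a state process $X$ and a cost $J(t,\xi,\mu)$.

The deviation $\nu\otimes_{t,\delta}\mu$ uses the relaxed control $\nu$ on $[t,t+\delta]$. Afterwards it uses $\mu(s,X_s)$ in the open-loop case, and $\mu(s,X^\delta_s)$ in the closed-loop case. Here $X$ is the unperturbed state and $X^\delta$ is the perturbed one.

**Definition 1.1.** A feedback $\mu$ is an open-loop, resp. closed-loop, *$\varepsilon$-equilibrium* if, for almost every $(t,\xi)$ and every relaxed control $\nu$,
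$$
\limsup_{\delta\downarrow0}\frac{J(t,\xi,\mu)-J(t,\xi,\nu\otimes_{t,\delta}\mu)}{\delta}\le\varepsilon .
$$

The law of the state at any positive time is equivalent to Lebesgue measure. The quantifier therefore corresponds to the usual one, "for almost every $t$, almost surely". Measuring the error by the rate of gain follows Dong et al. (2026).

**Definition 1.2.** A *query* returns the values, at one point, of the functions in Assumption 1. An *algorithm* is a measurable randomized procedure that receives $(t,\xi)$, makes adaptively chosen queries, and returns an action in $U$. The law of this action defines a feedback. The *cost* is the supremum, over inputs and coefficients, of the expected number of queries.

We let $Q^o(d,\varepsilon)$, resp. $Q^c(d,\varepsilon)$, be the infimum of the costs of algorithms whose feedback is an open-loop, resp. closed-loop, $\varepsilon$-equilibrium for every problem in dimension $d$ satisfying Assumption 1.

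**Theorem 1.3.** *There are positive constants $c,C,d_0,\varepsilon_0$, depending at most on $K$ and $k$, such that for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$
e^{c\min(d,\,1/\varepsilon)}\le Q^o(d,\varepsilon)\le e^{C/\varepsilon},\qquad 
e^{c\min(d,\,1/\varepsilon^2)}\le Q^c(d,\varepsilon)\le e^{C/\varepsilon^2}.
$$
*The upper bounds hold for all $d\ge1$.*

The upper bounds follow from Theorem 2.1 with $n$ of order $1/\varepsilon$, resp. $1/\varepsilon^2$. The lower bounds follow from Theorem 3.1 with $n=\min(d-2,\lfloor c/\varepsilon\rfloor)$, resp. $n=\min(d-2,\lfloor c^2/\varepsilon^2\rfloor)$.

We next define the adjoint variable of a feedback $\mu$. Let $F(s,x,v)\in\mathbb R^\ell$ be bounded and Borel, and let $G\in C^1_b(\mathbb R^d;\mathbb R^\ell)$. Let $B=0$, or $B=(\partial_xb)^\top$ with $\ell=d$. For $t\le S\le T$, set
$$
w[B,F,G,S](t,\xi)=\mathbb E\Big[M_SG(X_S)+\int_t^SM_sF\big(s,X_s,\mu(s,X_s)\big)\,ds\Big], \tag{1.3}
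$$
where $M_t=I$ and $\dot M_s=M_sB(s,X_s,\mu(s,X_s))$.

Fix $(t,\xi)$. For scalar $F$ and $G$, the open-loop and closed-loop sensitivities are
$$
D^o[F,G,S]=w[(\partial_xb)^\top,\nabla_xF,\nabla_xG,S](t,\xi),\qquad D^c[F,G,S]=\nabla w[0,F,G,S](t,\xi). \tag{1.4}
$$
Write $D$ for the one under consideration, and put
$$
y(s)=w[0,0,\Phi,s](t,\xi),\qquad N(s)=\big(D[0,\Phi_r,s]\big)_{1\le r\le k}\in\mathbb R^{d\times k}. \tag{1.5}
$$
A subscript $*$ on $h$, $g$ or their derivatives means that $(t,\xi)$ is frozen and that $y$ is replaced by $y(s)$, resp. $y(T)$. The adjoint variable and the Hamiltonian are
$$
p(t,\xi)=D[h_*,g_*,T]+w\big[0,\ N\nabla_yh_*,\ N(T)\nabla_yg_*,\ T\big](t,\xi), \tag{1.6}
$$
$$
H(t,\xi,v,p)=\langle b(t,\xi,v),p\rangle+h\big(t,\xi,t,\xi,\Phi(\xi),v\big).
$$
By Lemma A.1, $|N|+|p|\le C$. The next statement is the usual characterization of equilibria. Since we need it for Borel feedbacks, a proof is given in the appendix.

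**Proposition 1.4.** *Under Assumption 1, a feedback $\mu$ is an $\varepsilon$-equilibrium if and only if*
$$
H\big(t,\xi,\mu(t,\xi),p(t,\xi)\big)\le\min_{v\in U}H\big(t,\xi,v,p(t,\xi)\big)+\varepsilon \tag{1.7}
$$
*for almost every $(t,\xi)$, with $p$ of the corresponding type.*

We write $P_\tau$ for the heat semigroup and $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. For a random vector $e$ we set $\|e\|_\star=\sup_{|a|=1}\|\langle a,e\rangle\|_2$. Since $b(s,x,v)=b(s,x,0)+\int_0^v\partial_vb$, we have
$$
\Big\|\sup_{v\in U}|\langle b(s,x,v),e\rangle|\Big\|_2\le2K\|e\|_\star . \tag{1.8}
$$

## 2 Construction of equilibrium controls

### 2.1 Recursive sampling of future selves

Let $n\ge2$, $\Delta=1/n$ and $U_n=\{0,1/n,\dots,1\}$. Let $\rho(\tau)=1/(4\sqrt\tau)$, a probability density on $(0,4)$. We first describe an estimator of (1.3) for a given feedback $\mu$.

A *chain of rank $j$* at $(t,\xi)$ is built from the following independent variables: $\tau_0$ uniform on $[j\Delta,(j+1)\Delta]$, waiting times $\tau_1,\tau_2,\dots$ with density $\rho$, and standard Gaussian vectors $Z_l,Z_l'$, $l\ge0$. Its nodes are
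$$
s_l=t+\sum_{i=0}^l\tau_i,\qquad x_l=\xi+\sum_{i=0}^l\sqrt{\tau_i}\,Z_i,
$$
and only nodes with $s_l<T$ are kept. Given these variables, an action $u_l$ with law $\mu(s_l,x_l)$ is drawn independently at each node.

Let $b_l,B_l,F_l$ be the values of $b,B,F$ at $(s_l,x_l,u_l)$. Define
$$
\omega_0=I,\qquad\omega_{l+1}=\frac{\omega_l}{\rho(\tau_{l+1})}\Big(\frac{\langle b_l,Z_{l+1}\rangle}{\sqrt{\tau_{l+1}}}I+B_l\Big),
$$
$$
\Xi=\sum_{l:\,s_l<S}\omega_l\big(F_l+B_lG(x_l')+\partial_xG(x_l')\,b_l\big),\qquad x_l'=x_l+\sqrt{S-s_l}\,Z_l'. \tag{2.1}
$$

A *sample* at $(t,\xi)$ consists of $j^2$ chains of rank $j$ for each $j=1,\dots,n-1$, together with $n^2$ standard Gaussian vectors $Z^{(i)}$, all independent. It yields the estimators
$$
\widehat w=\frac1{n^2}\sum_{i=1}^{n^2}G\big(\xi+\sqrt{S-t}\,Z^{(i)}\big)+\sum_{j=1}^{n-1}\frac{\Delta}{j^2}\sum_{\text{rank }j}\Xi \tag{2.2}
$$
and, for scalar data with $B=0$,
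$$
\widehat{\nabla w}=\frac1{n^2}\sum_{i=1}^{n^2}\nabla G\big(\xi+\sqrt{S-t}\,Z^{(i)}\big)+\sum_{j=1}^{n-1}\frac{\Delta}{j^2}\sum_{\text{rank }j}\Xi\,\frac{Z_0}{\sqrt{\tau_0}} . \tag{2.3}
$$
The sample does not depend on $(B,F,G,S)$. One sample therefore estimates $y(s)$ and $N(s)$ for all $s$.

**Algorithm $\mathcal A_n(t,\xi)$.**

1. Draw two independent samples at $(t,\xi)$. Obtain each action $u_l$ from an independent run of $\mathcal A_n(s_l,x_l)$.
2. Define $\widehat y$ and $\widehat N$ by (1.4)–(1.5), using the estimators of the first sample.
3. Define $\widehat p$ by (1.4) and (1.6), using $\widehat y,\widehat N$ in place of $y,N$, and the estimators of the second sample.
4. Return the smallest minimizer of $H(t,\xi,\cdot,\widehat p)$ over $U_n$.

Every recursive call takes place at a time at least $t+\Delta$, and there is none when $t\ge T-\Delta$. The recursion thus has at most $n$ levels, as in an $n$-person game. By backward induction, the law $\mu^n(t,\xi)$ of the output is a well-defined Borel feedback.

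**Theorem 2.1.** *Under Assumption 1, $\mu^n$ is an open-loop $C/n$-equilibrium if $D=D^o$, and a closed-loop $C/\sqrt n$-equilibrium if $D=D^c$. In both cases (1.7) holds at every $(t,\xi)$. On average, one run uses at most $Cn^616^n$ queries, and at most $Cd^2n^616^n$ arithmetic operations and scalar random variables.*

*Proof.* Let $\eta=1/n$ in the open-loop case and $\eta=n^{-1/2}$ in the closed-loop case. Let $p$ be the adjoint variable of $\mu^n$ itself at $(t,\xi)$. The actions in step 1 have the laws prescribed by $\mu^n$, so Lemma 2.2 below gives $\|\widehat p-p\|_\star\le C\eta$.

The function $v\mapsto H(t,\xi,v,p)$ is $C$-Lipschitz. The output $u$ therefore satisfies
$$
H(t,\xi,u,p)\le\min_{v\in U}H(t,\xi,v,p)+\frac Cn+2\sup_{v\in U}|\langle b(t,\xi,v),\widehat p-p\rangle| .
$$
Taking expectations and using (1.8), we obtain (1.7) with $\varepsilon=C\eta$.

It remains to count queries. Since $\mathbb P(\tau_1<1)=1/2$, a chain has at most two nodes on average, and a sample has $O(n^3)$ points on average. Step 3 needs $\widehat y$ and $\widehat N$ only at $T$ and at the node times of the second sample. The two samples are independent, so a run makes at most $Cn^6$ expected queries outside its recursive calls.

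The chains of rank $j$ in the two samples make at most $4j^2$ expected calls, all at times at least $t+j\Delta$. Let $R_m$ be the supremum of the expected total number of queries over inputs with $t\ge T-m\Delta$. Then
$$
R_m\le Cn^6+\sum_{j=1}^{m-1}4j^2R_{m-j}.
$$
As $\sum_{j\ge1}4j^216^{-j}<1/3$, induction gives $R_m\le Cn^616^m$. The count of operations is the same up to a factor $Cd^2$, because (2.1) can be evaluated from its last term backward by matrix-vector products. $\square$

The preceding proof relied on the following error bound.

**Lemma 2.2.** *Let $\mu$ be any feedback, and compute $\widehat p$ by steps 2 and 3 from two independent samples for $\mu$. Then $\|\widehat p-p\|_\star\le C\eta$, where $\eta=1/n$ if $D=D^o$ and $\eta=n^{-1/2}$ if $D=D^c$.*

*Proof.* Fix a unit vector $a$. By Lemma 2.3(a), for every $s\in[t,T]$,
$$
\|\widehat y(s)-y(s)\|_2+\|(\widehat N(s)-N(s))^\top a\|_2\le C\eta . \tag{2.4}
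$$
Let $\widetilde p$ be computed as in step 3, but with the exact $y$ and $N$. Its data are deterministic and bounded by $C$, so $\|\langle a,\widetilde p-p\rangle\|_2\le C\eta$, again by Lemma 2.3(a).

The estimators are linear in $(F,G)$. Hence $\widehat p-\widetilde p$ is obtained by applying them to differences of data, and these differences are independent of the second sample.

For the first term of (1.6), the differences, including the $x$-derivative of the terminal one, are bounded by $K|\widehat y-y|$ by Assumption 1.

For the second term, $B=0$ and the weights $\omega_l$ are scalar. We may therefore take the scalar product of the data with $a$ before applying the estimator. The resulting differences, including the $x$-derivative of the terminal one, are bounded by
$$
K|(\widehat N-N)^\top a|+K|N^\top a|\,|\widehat y-y| .
$$
By (2.4) and Lemma 2.3(b), $\|\langle a,\widehat p-\widetilde p\rangle\|_2\le C\eta$. $\square$

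**Lemma 2.3.** *Let $\mu$ be a feedback and $t\le S\le T$.*

*(a) If $F$, $G$ and $\partial_xG$ are bounded by $m$, then*
$$
\|\widehat w-w(t,\xi)\|_2\le Cm\Delta,\qquad\|\widehat{\nabla w}-\nabla w(t,\xi)\|_\star\le Cm\sqrt\Delta .
$$

*(b) Let $F,G$ be jointly measurable random functions independent of the sample, with $G$ of class $C^1$. Suppose that $|F|$, $|G|$ and $|\partial_xG|$ have $L^2(\mathbb P)$ norm at most $m$ at each point. Then $\|\widehat w\|_2\le Cm$ and $\|\widehat{\nabla w}\|_\star\le Cm$.*

*Proof.* Given $\tau_{l+1}=\tau<1$ and the chain up to node $l$, the last factor of $\omega_{l+1}$ has second moment at most $4K^2/(\tau\rho(\tau)^2)$. Integrating against $\rho$ gives
$$
\mathbb E\big[|\omega_l|^2\mathbf 1_{\{s_l<T\}}\,\big|\,\tau_0,Z_0\big]\le(16K^2)^l\int_{\tau_1+\dots+\tau_l<1}\prod_{i=1}^l\frac{d\tau_i}{\sqrt{\tau_i}}=\frac{(16K^2\sqrt\pi)^l}{\Gamma(1+l/2)}. \tag{2.5}
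$$
The square roots of these bounds are summable. In both cases (a) and (b), the factor multiplying $\omega_l$ in (2.1) has second moment at most $Cm^2$ given the sample. Minkowski's inequality yields
$$
\mathbb E\big[|\Xi|^2\,\big|\,\tau_0,Z_0\big]\le Cm^2 . \tag{2.6}
$$
Part (b) follows from (2.6) and the triangle inequality, since $\sum_j\Delta\le1$ and $\sum_j\Delta(j\Delta)^{-1/2}\le2$.

For (a), let $f$ be as in Lemma A.1. Substituting (A.1) into the definition of $f$ gives $f=f_0+\mathcal Kf$, where
$$
f_0=F+BP_{S-s}G+(P_{S-s}\partial_xG)\,b,
$$
$$
\mathcal K\varphi(s,x)=\int_0^{S-s}\mathbb E\Big[\Big(\frac{\langle b,Z\rangle}{\sqrt\tau}I+B\Big)\varphi(s+\tau,x+\sqrt\tau Z)\Big]d\tau .
$$
Here $Z$ is standard Gaussian, and $b,B,F$ are evaluated at $(s,x,\mu(s,x))$.

On $\{s_0<S\}$, the $l$-th term of (2.1) has conditional mean $\mathcal K^lf_0(s_0,x_0)$. By (2.5), $\mathcal K^lf\to0$ uniformly. Therefore
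$$
\mathbb E[\Xi\mid\tau_0,Z_0]=f(s_0,x_0)\mathbf 1_{\{s_0<S\}} .
$$

It follows that the means of (2.2) and (2.3) are given by (A.1) and its gradient, with the times $s<t+\Delta$ removed from the integral. Since $|f|\le Cm$, the biases are at most $Cm\Delta$ and $Cm\sqrt\Delta$.

Finally, by independence and (2.6), the variances of $\widehat w$ and of $\langle a,\widehat{\nabla w}\rangle$, $|a|=1$, are at most
$$
\frac{m^2}{n^2}+Cm^2\sum_j\frac{\Delta^2}{j^2}\le Cm^2\Delta^2
\qquad\text{and}\qquad
\frac{m^2}{n^2}+Cm^2\sum_j\frac{\Delta^2}{j^2}\frac1{j\Delta}\le Cm^2\Delta .\qquad\square
$$

### 2.2 Comparison with time-consistent problems

The next result is an application of the multilevel Picard method of Hutzenthaler et al. (2022); see also arXiv:2612.44687. We include it so that the comparison is made in the same class and for the same notion of error. The exponent is not optimized.

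**Proposition 2.4.** *Under Assumption 1, suppose that $g$ and $h$ do not depend on $(t,\xi,y)$. Then, for $0<\varepsilon\le1$ and every $d$, a closed-loop $\varepsilon$-equilibrium can be sampled with at most $C\varepsilon^{-8}$ queries.*

*Proof.* Let $H_n(s,x,p)=\min_{v\in U_n}H(s,x,v,p)$, which is $K$-Lipschitz in $p$. The contraction used in Lemma A.1 gives a solution of
$$
V(t)=P_{T-t}g+\int_t^TP_{s-t}H_n(s,\cdot,q(s,\cdot))\,ds,\qquad q=\nabla V,\qquad|q|\le C .
$$

Set $q_0=0$. For $l\ge1$, define $q_l(t,x)$ as the average of $16^l$ copies of $\nabla g(x+\sqrt{T-t}\,Z)$, plus, for each $j=0,\dots,l-1$, the average of $16^{l-j}$ copies of
$$
4Z\,\mathbf 1_{\{t+\tau<T\}}\big[H_n(\cdot,q_j)-\mathbf 1_{\{j\ge1\}}H_n(\cdot,q_{j-1})\big](t+\tau,x+\sqrt\tau Z).
$$
Here $\tau$ has density $\rho$, and all copies and recursive evaluations use independent randomness.

Let $e_l=\sup_{t,x}e^{-\lambda(T-t)}\|q_l(t,x)-q(t,x)\|_\star$, and choose $\lambda$ so that $\beta:=8K(\mathbb Ee^{-2\lambda\tau})^{1/2}\le1/10$. The means of the levels telescope. Bounding the bias and the standard deviation of each level by (1.8), we get
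$$
e_l\le C4^{-l}+\beta e_{l-1}+\beta\sum_{j=1}^{l-1}4^{j-l}(e_j+e_{j-1}).
$$
By induction, $e_l\le C2^{-l}$. The number $r_l$ of queries satisfies
$$
r_l\le16^l+\sum_{j=0}^{l-1}16^{l-j}(Cn+r_j+r_{j-1}),\qquad r_0=r_{-1}=0,
$$
so that $r_l\le Cn80^l$.

Take $l=\lceil\log_2n\rceil$ and return the smallest minimizer of $H(t,x,\cdot,q_l(t,x))$ over $U_n$. This takes at most $Cn^8$ queries. By (1.8), the resulting feedback satisfies
$$
0\le\gamma:=H(\cdot,\mu,q)-H_n(\cdot,q)\le C/n .
$$
The function $w[0,h,g,T]-V$ solves (A.1) with $B=0$, $F=\gamma$ and $G=0$. Hence $|p-q|\le C/n$, and (1.7) holds with $\varepsilon=C/n$. $\square$

## 3 Lower bounds

Throughout this section,
$$
b(s,x,v)=v\,e_1,\qquad g=0,
$$
and $h$ is linear in $v$. We take $d\ge n+2$ and write $\bar x=(x^2,\dots,x^{n+1})\in\mathbb R^n$. The integer $n$ is larger than a universal constant, and all $O(\cdot)$ bounds are universal.

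Let $u(t,x)$ be the mean of $\mu(t,x)$, with $u=0$ for $t\ge T$. The Hamiltonian has the form $H(t,x,v,p(t,x))=-vA(t,x)$, where $A$ is the advantage of action $1$ over action $0$. By Proposition 1.4, $\mu$ is an $\varepsilon$-equilibrium if and only if
$$
(1-u)A^++uA^-\le\varepsilon\quad\text{a.e.} \tag{3.1}
$$

We will also use the following estimate. Suppose that $F=O(1)$ vanishes for $s>t+2\Delta$, and let $w=w[0,F,0,T]$. The function $f$ in (A.1) is then $O(1)$ and vanishes for $s>t+2\Delta$, so $\nabla w=O(\sqrt\Delta)$ on $[t,T]$. Using (A.1) again,
$$
\partial_1w(t,x)=\int_0^{2\Delta\wedge(T-t)}\mathbb E\Big[F(\cdot,\mu)(t+\tau,x+W_\tau)\frac{W^1_\tau}{\tau}\Big]d\tau+O(\Delta). \tag{3.2}
$$

### 3.1 Optimality of the algorithm

**Theorem 3.1.** *There are universal constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $d\ge n+2$,*
$$
Q^o(d,c/n)\ge2^{n-1},\qquad Q^c(d,c/\sqrt n)\ge2^{n-1}.
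$$
*The open-loop bound already holds for a family of time-independent coefficients whose derivatives of each order are bounded uniformly in $n$ and $d$.*

*Proof.* Let $\Delta=1/n$. Take a maximal family of points at mutual distances greater than $4\sqrt n$ in the ball $\{|z|\le8\sqrt n\}$ of $\mathbb R^n$. The closed balls of radius $4\sqrt n$ around these points cover that ball. By comparing volumes, the family contains $2^n$ points $z_1,\dots,z_{2^n}$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The functions $\varphi_i(\bar x)=\chi(|\bar x-z_i|^2/n)$ have disjoint supports. Set $\varphi_0=0$ and
$$
\zeta(t,x)=\frac{x^1}{\sqrt\Delta}-\frac{3t}\Delta,\qquad
\mathcal T_i=\big\{(t,x):|\bar x-\min(2t,1)z_i|\le\sqrt n\big\}.
$$
Let $E$ be a bounded subset of positive measure of
$$
\{0\le t\le\Delta,\ |\zeta|\le1,\ |\bar x|\le\sqrt n/2\}.
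$$
Then $E\subset\mathcal T_i$ for every $i\ge1$.

Lemmas 3.2 and 3.3 below give, for each type of equilibrium, running costs $h_0,\dots,h_{2^n}$ with two properties.

- The cost $h_i$ coincides with $h_0$ when $\bar x$ is outside the support of $\varphi_i$.
- Every $\varepsilon$-equilibrium satisfies $u\le1/4$ a.e. on $E$ if $i=0$, and $u\ge3/4$ a.e. on $E$ if $i\ge1$.

Here $\varepsilon$ is a universal multiple of $\Delta$, resp. $\sqrt\Delta$. After multiplying the costs, and hence $\varepsilon$, by a small universal constant, Assumption 1 holds with $K=1$.

Run a correct algorithm on an input uniformly distributed in $E$, with the same randomness for all $i$. The mean outputs for $h_0$ and $h_i$ differ by at least $1/2$. The two runs agree unless the run for $h_0$ makes a query with $\bar x$ in the support of $\varphi_i$. This event therefore has probability at least $1/2$. Since the supports are disjoint, the run for $h_0$ makes at least $2^{n-1}$ queries on average. $\square$

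We now construct the two families of costs. If $(t,x)\in\mathcal T_i$ and $\tau\in[\Delta,2\Delta]$, then $\bar x$ is within $(n+32)\sqrt\Delta$ of the center of $\mathcal T_i$ at time $t+\tau$. Lemma A.2 gives a universal $\pi_0>0$ such that
$$
\mathbb P\big((t+\tau,x+W_\tau)\in\mathcal T_i,\ |\bar W_\tau|^2\le38\big)\ge\pi_0 . \tag{3.3}
$$
This event depends only on $\bar W_\tau$. Null sets play no role in the inductions below, because the state has a density at each later time.

**Lemma 3.2.** *There is a universal $\alpha\in(0,1)$ with the following property. Let*
$$
h_i=v\Big(\theta_i(\bar x)-\arctan(x^1-\xi^1)\,e^{-|\bar x-\bar\xi|^2/2}\Big),\qquad\theta_i=\alpha\Delta(1-2\varphi_i),
$$
*and let $\mu$ be an open-loop $\varepsilon$-equilibrium with $\varepsilon\le\alpha^2\Delta/24$. If $i=0$, then $u\le1/4$ a.e. If $i\ge1$, then $u\ge3/4$ a.e. on $\mathcal T_i$.*

*Proof.* Set $\alpha=\frac3{32}e^{-19}\pi_0$. By (1.4) and (1.6), $A=I-\theta_i$, where
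$$
I(t,x)=\mathbb E\int_t^Tu(s,X_s)\frac{e^{-|\bar X_s-\bar x|^2/2}}{1+(X_s^1-x^1)^2}\,ds\ge0 .
$$

Let $i=0$, and suppose that $u\le\alpha/12$ a.e. after time $t_0$. This holds for $t_0=T$. We have
$$
\int_0^\infty\mathbb Ee^{-|\bar W_\tau|^2/2}\,d\tau=\int_0^\infty(1+\tau)^{-n/2}d\tau\le3\Delta .
$$
For $t\ge t_0-\alpha\Delta/4$, it follows that $I\le\alpha\Delta/4+\alpha\Delta/4$, so $A\le-\alpha\Delta/2$. By (3.1), $u\le2\varepsilon/(\alpha\Delta)\le\alpha/12$ a.e. at these times. Finitely many such steps cover $[0,T)$.

Let $i\ge1$. On $\mathcal T_i\cap\{t\ge1/2\}$ we have $\varphi_i=1$. Hence $A\ge\alpha\Delta$, and $u\ge3/4$ a.e. by (3.1).

Suppose that $u\ge3/4$ a.e. on $\mathcal T_i$ after a time $t_0\le1/2$. Take $(t,x)\in\mathcal T_i$ with $t_0-\Delta\le t\le t_0$, and $\tau\in[\Delta,2\Delta]$. With probability at least $1/2$, independently of the event in (3.3), the first Brownian coordinate moves by at most $1/2$ over this time. In that case $|X^1_{t+\tau}-x^1|\le1$. Therefore
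$$
I(t,x)\ge\Delta\cdot\frac34\cdot\frac{\pi_0}2\cdot\frac{e^{-19}}2=2\alpha\Delta .
$$
So $A\ge\alpha\Delta$ again, and the bound on $u$ extends back to time $t_0-\Delta$. $\square$

For the closed-loop case, fix smooth functions $\kappa_0,\kappa:\mathbb R\to[0,1]$. The function $\kappa_0$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The function $\kappa$ is supported in $[1,2]$ and has integral $1/2$.

The weight $W^1_\tau/\tau$ in (3.2) transmits a signal of size $\sqrt\Delta$ instead of $\Delta$, but it changes sign. We control its sign by confining the activity to a narrow window that moves to the right.

**Lemma 3.3.** *There is a universal $\alpha\in(0,1)$ with the following property. Let*
$$
h_i=v\Big(\kappa_0\Big(\frac{s-t}\Delta\Big)\theta_i(s,x)-\kappa\Big(\frac{s-t}\Delta\Big)\Big),\qquad
\theta_i=\sqrt\Delta\Big(3\big(1-\chi(\zeta^2)\big)+\chi(\zeta^2)(\alpha-4\varphi_i)\Big),
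$$
*and let $\mu$ be a closed-loop $\varepsilon$-equilibrium with $\varepsilon\le\alpha^2\sqrt\Delta/8$. If $i=0$, then $u\le1/4$ a.e. If $i\ge1$, then $u\ge3/4$ a.e. on $\mathcal T_i'=\mathcal T_i\cap\{|\zeta|\le1\}$.*

*Proof.* Note that $\theta_i=O(\sqrt\Delta)$ and $\nabla_x\theta_i=O(1)$. Let $\pi_1>0$ be a lower bound for the probability that a centered Gaussian variable with variance in $[1,2]$ falls in a given subinterval of $[1,8]$ of length $2$. Set $\alpha=\frac3{32}\pi_0\pi_1$.

By (3.2), $A=I-\theta_i+R$, where $R=O(\Delta)$ and
$$
I(t,x)=\int_\Delta^{2\Delta}\kappa(\tau/\Delta)\,\mathbb E\Big[u(t+\tau,x+W_\tau)\frac{W_\tau^1}\tau\Big]d\tau .
$$
For large $n$, $|R|\le\alpha\sqrt\Delta/4$. Also, $|I(t,x)|$ is at most $\sqrt\Delta$ times the essential supremum of $u$ after time $t+\Delta$.

Let $i=0$, so that $\theta_0\ge\alpha\sqrt\Delta$. If $u\le\alpha/4$ a.e. after time $t+\Delta$, then $A(t,x)\le-\alpha\sqrt\Delta/2$. By (3.1) and backward induction, $u\le\alpha/4$ a.e.

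Let $i\ge1$. Where $|\zeta|\ge2$ we have $\theta_i=3\sqrt\Delta$ and $A\le-\sqrt\Delta$. Hence
$$
u\le\alpha/4\quad\text{a.e. on }\{|\zeta|\ge2\}. \tag{3.4}
$$
On $\mathcal T_i'\cap\{t\ge1/2\}$ we have $\theta_i\le-3\sqrt\Delta$. Thus $A\ge\sqrt\Delta$, and $u\ge3/4$ a.e. there.

Suppose that $u\ge3/4$ a.e. on $\mathcal T_i'$ after a time $t_0\le1/2$. Take $(t,x)\in\mathcal T_i'$ with $t_0-\Delta\le t\le t_0$. For $\tau\in[\Delta,2\Delta]$,
$$
\zeta(t+\tau,x+W_\tau)=\zeta(t,x)+\frac{W_\tau^1}{\sqrt\Delta}-\frac{3\tau}\Delta .
$$
If $W^1_\tau<0$, this is at most $-2$. By (3.4), such increments contribute at least $-\alpha\sqrt\Delta/4$ to $I$.

The same expression lies in $[-1,1]$ when $W_\tau^1/\sqrt\Delta$ belongs to a subinterval of $[1,8]$ of length $2$. In that case $W^1_\tau/\tau\ge1/(2\sqrt\Delta)$. By (3.3) and independence, the positive increments contribute at least
$$
\frac\Delta2\cdot\frac34\,\pi_0\pi_1\cdot\frac1{2\sqrt\Delta}=2\alpha\sqrt\Delta .
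$$
Since $\theta_i(t,x)\le\alpha\sqrt\Delta$, we get $A(t,x)\ge\alpha\sqrt\Delta/2$. By (3.1), the bound on $u$ extends back to time $t_0-\Delta$. $\square$

The costs above depend on the initial state or time. This dependence can be replaced by a mean-field term.

**Corollary 3.4.** *Restrict the class in Definition 1.2 to costs that do not depend on $(t,\xi)$. For large $d$ and small $\varepsilon$, the cost is still at least $e^{c\min(d,\,\varepsilon^{-1/3})}$ in the open-loop case, and at least $e^{c\min(d,\,\varepsilon^{-2/5})}$ in the closed-loop case.*

*Proof.* In the open-loop case, first replace the cost of Lemma 3.2 by
$$
v\Big(\theta_i(\bar x)-\kappa\Big(\frac{s-t}\Delta\Big)\arctan x^1\Big).
$$
Then $A=I-\theta_i$ with
$$
I(t,x)=\mathbb E\int_t^T\kappa\Big(\frac{s-t}\Delta\Big)\frac{u(s,X_s)}{1+(X^1_s)^2}\,ds .
$$
The argument for $i=0$ still applies, because this kernel is at most $1$ and has time integral at most $\Delta$.

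For $i\ge1$ we use the tube $\mathcal T_i\cap\{|x^1|\le1\}$. Let $|x^1|\le1$ and $\tau\in[\Delta,2\Delta]$. We have $|X^1_{t+\tau}|\le1$ whenever the first Brownian increment has sign opposite to $x^1$ and modulus in $[\sqrt\Delta,2\sqrt\Delta]$. This event has probability bounded below. The induction thus holds with another universal $\alpha$.

Both families now depend on $(t,\xi)$ only through $s-t$. Let $\Phi(x)=(\cos x^d,\sin x^d)$, completed by zeros if $k>2$. The coordinate $x^d$ is uncontrolled, so $|\mathbb E\Phi(X_s)|^2=e^{-(s-t)}$ for every control. Replacing $s-t$ by $-\log|y|^2$ in $h_i$ therefore leaves $J$ unchanged.

The new cost is constant in $y$ near $y=0$ and for $|y|\ge1$, and its derivatives listed in Assumption 1 are $O(\Delta^{-2})$. Multiply it by a small multiple of $\Delta^2$. The proof of Theorem 3.1 then gives $2^{n-1}$ queries at accuracy $c\Delta^3$, resp. $c\Delta^{5/2}$. $\square$

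*Remark.* Lemmas 3.2 and 3.3 concern every $\varepsilon$-equilibrium, however it was obtained. Up to a constant factor, the lower bounds therefore also apply to methods that return an entire feedback which is an $\varepsilon$-equilibrium with probability at least $9/10$.

### 3.2 Explicitly given coefficients

We now let the algorithm read a program for the coefficients.

**Theorem 3.5.** *From a quantified Boolean formula one can construct, in polynomial time:*

- *a problem satisfying Assumption 1 with $K=1$, whose coefficients and their listed derivatives can be evaluated in time polynomial in the length of the formula and the number of digits;*
- *an accuracy $\varepsilon$, where $1/\varepsilon$ and $d$ are polynomial in the length of the formula;*
- *a dyadic box $E\subset[0,T)\times\mathbb R^d$.*

*Every open-loop or closed-loop $\varepsilon$-equilibrium satisfies $u\ge3/4$ a.e. on $E$ if the formula is true, and $u\le1/4$ a.e. on $E$ if it is false.*

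*Consequently, unless $\mathrm{BPP}=\mathrm{PSPACE}$, no probabilistic Turing machine that reads the digits of $(t,\xi)$ on demand samples $\varepsilon$-equilibria of these problems in expected polynomial time.*

*Proof.* Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). After adding dummy variables, the formula is
$$
\forall\sigma_1\exists\sigma_2\cdots\forall\sigma_{n-1}\exists\sigma_n\ \psi(\sigma),
$$
with $n$ large and even. For words of length less than $n$, set $\psi(\sigma)=\mathrm{NOR}(\psi(\sigma0),\psi(\sigma1))$. The truth value of the formula is $\psi(\emptyset)$.

*1) A layered circuit.* Each gate has value $1$ exactly when none of its inputs has value $1$. Let $L=4n+1$. There is a root in layer $0$. For each word $\sigma$ of length $j\in\{1,\dots,n\}$ and each $1\le i\le L$, there is a gate $(\sigma,i)$ in layer $(j-1)L+i$. The inputs are as follows.

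- The root has inputs $(0,1)$ and $(1,1)$.
- For $i<L$, the gate $(\sigma,i)$ has the single input $(\sigma,i+1)$.
- For $j<n$, the gate $(\sigma,L)$ has inputs $(\sigma0,1)$ and $(\sigma1,1)$.
- For $j=n$, the gate $(\sigma,L)$ has no input if $\psi(\sigma)=1$. Otherwise its input is an extra gate, in the next layer, which has no input.

Since $L-1$ is even, $(\sigma,1)$ has value $\psi(\sigma)$, and the root has value $\psi(\emptyset)$.

*2) Cells.* Let $d=n+2$, and let $\Delta$ be the largest power of $1/4$ not exceeding $1/(10n^2)$. With $(\bar e_l)$ the standard basis of $\mathbb R^n$, give the gate $(\sigma,i)$ the *channel* $\sigma_j$ and the *center*
$$
\sqrt\Delta\Big(L\sum_{l<j}(-1)^{\sigma_l}\bar e_l+i(-1)^{\sigma_j}\bar e_j\Big).
$$
The root has center $0$ and channel $0$. An extra gate has the center and channel of the gate it feeds. The centers of a gate and of its inputs are then within $\sqrt\Delta$ of each other.

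A gate $\gamma$ with layer $l$, center $z$ and channel $r$ occupies the cell
$$
\mathcal C_\gamma=\Big\{(s,x):\ 0\le\frac s\Delta-\frac{3l}2\le\frac12,\quad|\bar x-z|\le n\sqrt\Delta,\quad0\le\frac{x^d}{\sqrt\Delta}-2r\le1\Big\}.
$$
All cells lie before time $T$. The time lag between points in consecutive layers belongs to $[\Delta,2\Delta]$. Two gates of the same layer have different channels, or centers at distance at least $2L\sqrt\Delta$. The cells thus remain disjoint when enlarged by $\Delta/4$ in time and $\sqrt\Delta/4$ in space.

Choose smooth $[0,1]$-valued cutoffs $\varphi_\gamma^\pm$, independent of $x^1$, with space gradients $O(\Delta^{-1/2})$:

- $\varphi_\gamma^+$ equals $1$ on $\mathcal C_\gamma$ and is supported in the enlarged cell;
- $\varphi^-_\gamma$ is supported in $\mathcal C_\gamma$, and equals $1$ where $|\bar x-z|\le(n-1)\sqrt\Delta$ and both $s$ and $x^d$ lie in the middle halves of their intervals.

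Writing $\gamma'\to\gamma$ when $\gamma'$ is an input of $\gamma$, set
$$
h=v\Big(-\alpha\sqrt\Delta\,\kappa_0\Big(\frac{s-t}\Delta\Big)+\arctan\Big(\frac{x^1-\xi^1}{\sqrt\Delta}\Big)\sum_\gamma\sum_{\gamma'\to\gamma}\varphi^+_\gamma(t,\xi)\varphi^-_{\gamma'}(s,x)\Big).
$$
At a given $(t,\xi)$, at most one $\gamma$ contributes. It is identified from $t$, the signs of the coordinates of $\bar\xi$, and $\xi^d$. With standard cutoffs, $h$ and its derivatives can therefore be evaluated in polynomial time.

*3) Equilibria evaluate the circuit.* Let $(t,x)\in\mathcal C_\gamma$. For both types of equilibrium,
$$
A(t,x)=\alpha\sqrt\Delta-\sum_{\gamma'\to\gamma}I_{\gamma'}+O(\Delta),
$$
$$
I_{\gamma'}=\frac1{\sqrt\Delta}\int_\Delta^{2\Delta}\mathbb E\Big[(u\varphi^-_{\gamma'})(t+\tau,x+W_\tau)\,k_\tau\Big(\frac{W^1_\tau}{\sqrt\Delta}\Big)\Big]d\tau .
$$
In the closed-loop case this is (3.2), with $k_\tau(a)=(\Delta/\tau)\,a\arctan a$. In the open-loop case it follows from (1.4), with $k_\tau(a)=1/(1+a^2)$. There we use that, by Girsanov's theorem, the law of the state on $[t,t+2\Delta]$ is within $O(\sqrt\Delta)$ of the Brownian law in total variation.

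Both kernels are nonnegative. By Gaussian integration by parts they have the same mean, which lies in $[1/3,1]$ by Jensen's inequality.

If $u\ge3/4$ a.e. on $\mathcal C_{\gamma'}$, Lemma A.2 and the independence of the coordinates give
$$
I_{\gamma'}\ge\frac1{\sqrt\Delta}\cdot\frac\Delta4\cdot\frac34\cdot\pi_0\pi_2\cdot\frac13 .
$$
Here $\pi_2>0$ is a universal lower bound for the probability that the last coordinate reaches the middle half of the channel interval of $\gamma'$. Set $\alpha=\pi_0\pi_2/48$, decreasing $\pi_0$ and $\pi_2$ to rational numbers. Then $I_{\gamma'}\ge3\alpha\sqrt\Delta$. If instead $u\le\alpha/8$ a.e. on $\mathcal C_{\gamma'}$, then $I_{\gamma'}\le\alpha\sqrt\Delta/8$.

Let $\varepsilon=\alpha^2\sqrt\Delta/8$. We claim that, a.e. on $\mathcal C_\gamma$, $u\ge3/4$ if $\gamma$ has value $1$ and $u\le\alpha/8$ if it has value $0$. Assume this for the inputs of $\gamma$, of which there are at most two. If none has value $1$, then $A\ge\alpha\sqrt\Delta/2$ on $\mathcal C_\gamma$. Otherwise $A\le-\alpha\sqrt\Delta$. The claim follows from (3.1), by backward induction on the layer.

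The box $E=[0,\Delta/2]\times[0,\sqrt\Delta]^d$ lies in the cell of the root. Multiplying $h$ by a small multiple of $\sqrt\Delta$ gives Assumption 1 with $K=1$, and an accuracy of order $\Delta\asymp n^{-2}$.

Finally, the digits of a uniform point of $E$ can be generated by fair coins. A bounded number of independent runs of a sampler thus decides the formula with small error probability. Stopping the runs at a large multiple of their expected time bound gives a BPP algorithm. $\square$

*Remark.* Three restrictions should be noted.

1. The upper bounds are proved for additive noise only.
2. The closed-loop exponent $2$ refers to Assumption 1, which imposes no modulus of continuity in time and no bound on $\partial_x^2h$. If all derivatives up to order $r$ in all variables must be bounded, multiplying the costs of Lemma 3.3 by $c_r\Delta^r$ gives the lower bound $\exp(c_r\varepsilon^{-2/(2r+1)})$ in high dimension. We do not know whether this is sharp.
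3. The lower bounds use the equilibrium condition at almost every state, including states that are rarely visited. We make no claim for the weaker requirement that the gain from deviating be small on average along the path.

## A Appendix

We use Itô's formula in the form of Krylov (1980, §2.10): it holds for functions in $W^{1,2}_{p,\mathrm{loc}}$, $p>d+2$, along Itô processes with bounded drift and unit diffusion matrix.

**Lemma A.1.** *Let $\mu$ be a feedback, let $F$, $G$ and $\partial_xG$ be bounded by $m$, and let $w=w[B,F,G,S]$. Then $w$ and $\partial_xw$ are continuous and bounded by $Cm$ on $[0,S]\times\mathbb R^d$. Moreover, $w$ is the unique solution, bounded and continuous together with its space derivative, of*
$$
w(t)=P_{S-t}G+\int_t^SP_{s-t}f(s)\,ds,\qquad f=F+Bw+(\partial_xw)\,b, \tag{A.1}
$$
*where $F,B,b$ are evaluated at $(s,x,\mu(s,x))$.*

*Proof.* For bounded Borel $\varphi$ we have
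$$
(\partial_xP_\tau\varphi)(x)\,a=\tau^{-1/2}\,\mathbb E\big[\varphi(x+\sqrt\tau Z)\langle a,Z\rangle\big].
$$
Hence $|\partial_xP_\tau\varphi|\le\tau^{-1/2}\sup|\varphi|$ in every dimension. For the norm $\sup_{t,x}e^{-\lambda(S-t)}(|w|+|\partial_xw|)$, the right-hand side of (A.1) is Lipschitz in $w$ with constant
$$
K\int_0^1e^{-\lambda\tau}(1+\tau^{-1/2})\,d\tau .
$$
This is at most $1/2$ for some $\lambda=\lambda(K)$. So (A.1) has a unique solution $\widetilde w$, and it satisfies the stated bounds.

Since $f$ is bounded, the $L^p$ estimates for the heat equation give $\widetilde w\in W^{1,2}_{p,\mathrm{loc}}$ for $t<S$ and all $p<\infty$. Itô's formula applied to $M_s\widetilde w(s,X_s)$ shows that $\widetilde w$ is given by (1.3). $\square$

*Proof of Proposition 1.4.* Fix $(t,\xi)$ with $t<T$, and a relaxed control $\nu$. Define the probability measures
$$
\bar\nu_\delta=\frac1\delta\,\mathbb E\int_t^{t+\delta}\nu_s\,ds,\qquad\bar\mu_\delta=\frac1\delta\int_0^\delta\mathbb E\,\mu(t+\tau,\xi+W_\tau)\,d\tau,
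$$
and let $\beta_\delta=\delta\big(b(t,\xi,\bar\nu_\delta)-b(t,\xi,\bar\mu_\delta)\big)$. By Girsanov's theorem, the laws of $X$ and $X^\delta$ on $[t,t+\delta]$ are within $O(\sqrt\delta)$ of the Brownian law in total variation.

Let $(F,G,S)$ be $(0,\Phi_r,s)$ or $(h_*,g_*,T)$. Put $\mu^\delta_s=\mu(s,X_s)$ in the open-loop case, and $\mu^\delta_s=\mu(s,X^\delta_s)$ in the closed-loop case. We claim that, for $S>t$,
$$
\mathbb E\Big[G(X^\delta_S)+\int_t^SF(s,X_s^\delta,\mu^\delta_s)\,ds\Big]-w[0,F,G,S](t,\xi)=\langle D[F,G,S],\beta_\delta\rangle+o(\delta), \tag{A.2}
$$
and that the left-hand side is $O(\delta)$ uniformly in $S$.

In the closed-loop case, Itô's formula shows that the left-hand side equals
$$
\mathbb E\int_t^{(t+\delta)\wedge S}\big\langle\nabla w(s,X_s^\delta),\ b(s,X^\delta_s,\nu_s)-b(s,X_s^\delta,\mu^\delta_s)\big\rangle\,ds .
$$
The claim follows from the boundedness and continuity of $\nabla w$ and $b$, and the total variation bound.

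In the open-loop case, Gronwall's lemma gives $|X^\delta-X|\le C\delta$ pathwise. Linearizing the equation for the difference gives, for $s>t$,
$$
X^\delta_s-X_s=M_s^\top\widetilde\beta_\delta+\delta\,r_{\delta,s},\qquad\widetilde\beta_\delta=\int_t^{t+\delta}\big(b(t,\xi,\nu_\tau)-b(t,\xi,\mu^\delta_\tau)\big)\,d\tau .
$$
Here $M$ corresponds to $B=(\partial_xb)^\top$, and $r_{\delta,s}$ is bounded and tends to $0$ almost surely. The vector $\widetilde\beta_\delta/\delta$ is bounded and depends only on the noise in $[t,t+\delta]$. By reverse martingale convergence and Blumenthal's law,
$$
\mathbb E\langle Y,\widetilde\beta_\delta\rangle=\langle\mathbb EY,\beta_\delta\rangle+o(\delta)
$$
for every bounded random vector $Y$. Expanding $F$ and $G$ to first order proves the claim.

By (A.2), the deviation changes $y(s)$ by $N(s)^\top\beta_\delta+o(\delta)$, and by $O(\delta)$ uniformly in $s$. Expand $h$ and $g$ to first order in $y$. The means of $\nabla_yh_*$ and $\nabla_yg_*$ under the deviation converge to their unperturbed values. This follows from pathwise convergence in the open-loop case, and from convergence in total variation in the closed-loop case. The change of $y$ therefore contributes the scalar product of $\beta_\delta$ with the second term of (1.6), up to $o(\delta)$.

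Adding (A.2) for $(h_*,g_*,T)$, and the direct change of the running cost on $[t,t+\delta]$, we obtain
$$
\frac{J(t,\xi,\mu)-J(t,\xi,\nu\otimes_{t,\delta}\mu)}\delta=H\big(t,\xi,\bar\mu_\delta,p(t,\xi)\big)-H\big(t,\xi,\bar\nu_\delta,p(t,\xi)\big)+o(1).
$$

Almost every $(t,\xi)$ is a Lebesgue point, for parabolic cylinders, of all the moments of $\mu$. These moments are bounded, and $\bar\mu_\delta$ averages $\mu$ against a parabolically rescaled probability density. Hence $\bar\mu_\delta\to\mu(t,\xi)$ weakly at such points. Finally, $H(t,\xi,\bar\nu_\delta,p)\ge\min_vH(t,\xi,v,p)$, with equality for a suitable constant control. This proves the equivalence. $\square$

The last lemma was used in Section 3. It says that a Brownian step can follow a moving ball with probability bounded below, uniformly in the dimension.

**Lemma A.2.** *There is a universal $\pi_0>0$ with the following property. Let $n\ge41$, $\Delta>0$ and $\tau\in[\Delta,2\Delta]$, and let $z\in\mathbb R^n$ satisfy $|z|\le(n+32)\sqrt\Delta$. Then an $n$-dimensional Brownian motion $\bar W$ satisfies*
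$$
\mathbb P\big(|z+\bar W_\tau|\le(n-1)\sqrt\Delta,\ |\bar W_\tau|^2\le38n\Delta\big)\ge\pi_0 .
$$

*Proof.* By scaling, take $\Delta=1$. Choose a unit vector $e$ with $z=|z|e$, and write $\bar W_\tau=Ye+Y^\perp$ with $Y^\perp\perp e$. By Markov's inequality, $\mathbb P(|Y^\perp|^2\le4n)\ge1/2$. The independent event $\{-37\le Y\le-36\}$ has probability bounded below for $\tau\in[1,2]$. On the intersection of the two events, $\big||z|+Y\big|\le n-4$. Hence
$$
|z+\bar W_\tau|^2\le(n-4)^2+4n\le(n-1)^2,\qquad|\bar W_\tau|^2\le37^2+4n\le38n .\qquad\square
$$

## References

V. Bally and A. Kohatsu-Higa (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25, 3095–3138.

T. Björk, M. Khapko and A. Murgoci (2017). On time-inconsistent stochastic control in continuous time. *Finance Stoch.* 21, 331–360.

S. Desmettre (2026). Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376.

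B. Djehiche and M. Huang (2016). A characterization of sub-game perfect equilibria for SDEs of mean-field type. *Dyn. Games Appl.* 6, 55–81.

J. Dong, Z. Wang and Z. Zhou (2026). Weak $\tilde\varepsilon$-equilibria for time-inconsistent control in continuous-time. arXiv:2612.36342.

I. Ekeland and A. Lazrak (2006). Being serious about non-commitment: subgame perfect equilibrium in continuous time. arXiv:math/0604264.

D. Frankel and A. Pauzner (2000). Resolving indeterminacy in dynamic settings: the role of shocks. *Quart. J. Econ.* 115, 285–304.

J. Gan, A. Hennes, R. Majumdar, D. Mandal and G. Radanovic (2023). Markov decision processes with time-varying geometric discounting. *Proc. AAAI* 37, 11980–11988.

Y. Hamaguchi (2021). Small-time solvability of a flow of forward-backward stochastic differential equations. *Appl. Math. Optim.* 84, 567–588.

P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi and X. Warin (2019). Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 184–210.

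Y. Hu, H. Jin and X. Y. Zhou (2012). Time-inconsistent stochastic linear-quadratic control. *SIAM J. Control Optim.* 50, 1548–1572.

M. Hutzenthaler, A. Jentzen and T. Kruse (2022). Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.* 22, 905–966.

M. Kearns, Y. Mansour and A. Y. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49, 193–208.

N. V. Krylov (1980). *Controlled Diffusion Processes.* Springer.

Q. Lü, B. Ma and H. Wang (2026). Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

J. Y. Nguwi and N. Privault (2022). A constructive approach to existence of equilibria in time-inconsistent stochastic control problems. *SIAM J. Control Optim.* 60, 674–698.

C. H. Papadimitriou and J. N. Tsitsiklis (1987). The complexity of Markov decision processes. *Math. Oper. Res.* 12, 441–450.

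A. Rubinstein (1989). The electronic mail game: strategic behavior under "almost common knowledge". *Amer. Econ. Rev.* 79, 385–391.

L. J. Stockmeyer and A. R. Meyer (1973). Word problems requiring exponential time. *Proc. 5th ACM STOC*, 1–9.

A. Yu. Veretennikov (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* 39, 387–403.

Z. Wang, X. Yu, J. Zhang and Z. Zhou (2026). Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321.

J. Yong (2012). Time-inconsistent optimal control problems and the equilibrium HJB equation. *Math. Control Relat. Fields* 2, 271–329.

*The cost of solving a discounted Bellman equation at one state.* Preprint, arXiv:2612.24076.

*Polynomial tractability through nonlinear Monte Carlo: gradient dependent semilinear heat equations can be solved without the curse of dimensionality.* Preprint, arXiv:2612.44687.
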